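# One Extra Channel Creates Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** With dense linear layers, depth creates no bad local minima, whatever the widths. Does this require dense layers, or is it enough that the layers form a matrix algebra, as causal and equivariant layers do? We construct an algebra for which the principle fails robustly. With one channel in every layer, the network has no bad local minimum for almost every target. With two channels in the hidden layers and depth at least nine, it represents exactly the same vector space of functions, yet it has bad local minima for an open set of targets. These can be nearly as bad as the zero predictor. We also prove that both the extra width and the depth are needed. Over every matrix algebra and for almost every target, depth creates no new local minima if the widths first decrease and then increase, or if there are only two layers.

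## 1 Introduction

Many deep models are built from restricted matrices. Sequence models use causal masks and causal convolutions, and geometric models use layers that commute with a group action. Such restrictions are chosen for the model class they define. They also change the training problem, and this effect is much less well understood.

Linear networks let us study it apart from nonlinearity. For dense layers and the square loss, every local minimum is global (Baldi and Hornik, 1989; Kawaguchi, 2016). Lu and Kawaguchi (2017) explained this by comparing the deep model with the shallow model that represents the same functions: a local minimum of the first corresponds to a local minimum of the second. Later work removed their assumptions on the data and allowed all smooth convex losses (Laurent and von Brecht, 2018; Zhang, 2019; Trager et al., 2020). All of these results keep the layers dense, and their descent directions need not respect a mask or a symmetry.

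The structured layers above share a basic property with dense ones. They include the identity and are closed under linear combinations and products. Stacking them therefore does not enlarge the model class, and without a bottleneck the shallow problem is least squares on a vector space. Any bad local minimum is then caused by the factorization alone.

In this paper, we ask how far the principle of Lu and Kawaguchi extends in this setting. For almost every target, it holds over all algebras at constant width and for encoder–decoder shapes. One might expect wider hidden layers to be safer still. Our main construction shows that a single additional channel can destroy the principle.

## 2 Main Result

A *layer algebra* is a linear subspace $\mathcal A\subseteq\mathbb R^{n\times n}$ that contains $I$ and is closed under multiplication. Examples are the lower triangular matrices, the lower triangular Toeplitz matrices, and the matrices commuting with any given group representation. The dense case is $\mathcal A=\mathbb R$.

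A layer from $d'$ channels to $d$ channels is a block matrix in $\mathcal A^{d\times d'}$. Given widths $(d_0,\dots,d_H)$ with $H\ge2$, write $\mu(W)=W_H\cdots W_1$ and consider

$$\operatorname*{minimize}_{W_i\in\mathcal A^{d_i\times d_{i-1}}}\quad L(W)=\tfrac12\|\mu(W)X-Y\|_F^2. \tag{1}$$

Here $Y\in\mathbb R^{nd_H\times m}$, and $X\in\mathbb R^{nd_0\times m}$ is any fixed matrix of full row rank. Let $d_p$ be the smallest width and $E=\mathcal A^{d_H\times d_0}$. The image of $\mu$ is

$$\mathcal F=\{PQ:\ P\in\mathcal A^{d_H\times d_p},\ Q\in\mathcal A^{d_p\times d_0}\}\subseteq E,$$

so the shallow counterpart of (1) is

$$\operatorname*{minimize}_{R\in\mathcal F}\quad \tfrac12\|RX-Y\|_F^2. \tag{2}$$

If $d_p=\min(d_0,d_H)$, then $\mathcal F=E$ and (2) is strictly convex. A local minimum is *bad* if it is not global. Our first result is the example.

**Theorem 2.1** (One extra channel creates bad local minima). *There is a layer algebra $\mathcal A$ with the following property. Let $c\ge1$ and $H\ge9$, and take the widths $(c,c+1,\dots,c+1,c)$. Then problem (1) has a bad local minimum $W$ for every $Y$ in a nonempty open set. If $c=1$, then for every $\varepsilon>0$ the open set can be chosen so that*

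$$L(W)-\min L\ \ge\ (1-\varepsilon)\,\big(L(0)-\min L\big).$$

The next two results limit where such an example can occur. We call the widths an *hourglass* if $d_0\ge\dots\ge d_p\le\dots\le d_H$ for some $p$. Constant and monotone widths are included.

**Theorem 2.2** (No new local minima for hourglass widths). *Let $\mathcal A$ be any layer algebra and let the widths be an hourglass. For almost every $Y$, if $W$ is a local minimum of (1), then $\mu(W)$ is a local minimum of (2). In particular, if $d_p=\min(d_0,d_H)$, then (1) has no bad local minimum for almost every $Y$.*

**Theorem 2.3** (No new local minima for two layers). *If $H=2$, the conclusions of Theorem 2.2 hold for every layer algebra and all widths.*

Together, the three theorems separate networks that have the same model class and are trained on the same random data.

**Theorem 2.4** (An exponential separation). *Let the layer algebra be the block diagonal sum of $N$ copies of the algebra in Theorem 2.1. Let $X=I$, and let $Y$ have independent standard Gaussian entries.*

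1. *For the widths $(1,\dots,1)$ at any depth, and for the widths $(1,2,1)$, almost surely there is no bad local minimum.*
2. *For the widths $(1,2,\dots,2,1)$ and $H\ge9$, with probability at least $1-e^{-\kappa N}$ the local minima realize at least $2^{\kappa N}$ different maps $\mu(W)$. Here $\kappa>0$ is an absolute constant.*

The words "almost every" in Theorems 2.2 and 2.3 cannot be replaced by the full row rank assumption of Lu and Kawaguchi. Take causal convolutions of length two, with $X=Y=I$ and $W_i=\begin{pmatrix}a_i&0\\ b_i&a_i\end{pmatrix}$ for $i=1,2$. Then

$$L=(a_1a_2-1)^2+\tfrac12(a_1b_2+a_2b_1)^2 .$$

If $a_1a_2\le0$, then $L\ge1$. Otherwise $L\ge1+2a_1a_2(b_1b_2-1)$. Hence $a_1=a_2=0$, $b_1=b_2=2$ is a bad local minimum. Nearby, the loss is strictly larger whenever a layer is invertible. So the central step of their proof, perturbing a layer to full rank at no cost, fails over algebras. We recover it for almost every target by a different argument.

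The closest earlier example is due to Kohn et al. (2022), who found bad local minima in linear convolutional networks whose model class is a vector space. The small example above uses their repeated-root obstruction. Their filters are shorter than the end-to-end filter, so no single layer can represent a general target. In Theorem 2.1 every layer can do so, and the bad minima disappear for almost every target when channels are *deleted*.

Kohn, Sattelberger and Shahverdi (2023) analyze the shallow problem for permutation symmetries, and Xie and Smidt (2025) find bad minima in nonlinear equivariant networks. McRae and Zhang (2026) show that raising a rank bound, which enlarges the model class, can create bad minima in low-rank matrix recovery. For dense layers, Zhang (2019) reduces the existence of bad minima to the two-layer network of width $d_p$. Theorem 2.4 shows that this reduction fails over algebras, even for random targets.

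## 3 Proof

Give $E$ the inner product $\langle R,R'\rangle=\operatorname{tr}(RXX^TR'^T)$. Then

$$L(W)=\tfrac12\|\mu(W)-R^\star\|^2+\text{const},$$

where $R^\star\in E$ is the least squares solution. The map $Y\mapsto R^\star$ is linear and onto. It therefore suffices to prove the statements about open sets and null sets for $R^\star$, which we call the target.

### 3.1 Proof of Theorem 2.1

The idea is that a degenerate network can improve only by switching on certain coefficients that are currently zero. For each such coefficient $z$, we arrange that the product contains a block close to $\begin{pmatrix}1&-Kz\\ Kz&0\end{pmatrix}$, with $K$ large. Its determinant is $K^2z^2$, while the target asks for a negative determinant. Each block needs new generators in the algebra, and these bring new coefficients into every layer. Keeping the relevant generators three layers apart makes the new coefficients harmless.

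**The algebra.** We build a directed graph with two vertices $u$ and $w$. Paths are written from left to right, and $e_u,e_w$ denote the *trivial* paths, of length zero. Put $o_0=o_9=u$ and $o_1=\dots=o_8=w$. Define multiplicities by

$$(\nu_k(u),\nu_k(w))=\begin{cases}(1,0),&k\in\{0,9\},\\ (2,1),&1\le k\le8,\end{cases}$$

so that $\nu_k(o_k)=1$ for all $k$. Start with nine arrows $s_k:o_{k-1}\to o_k$.

A *tag* is a tuple $\gamma=(k,\pi,\alpha,\beta)$, with $1\le k\le 9$, of one of two kinds:

- $\pi=e_v$ for a vertex $v$, with $1\le\alpha\le\nu_{k-1}(v)$ and $1\le\beta\le\nu_k(v)$;
- $\pi=s_l$, with $k,l\in\{2,\dots,8\}$, $|k-l|=1$ and $\alpha=\beta=1$.

There are 51 tags. For each tag, let $i<j$ be the two other elements of $\{1,\dots,9\}$ congruent to $k$ modulo 3. Add the following arrows, which belong to that tag alone:

- $x_1,x_2:o_{i-1}\to o_i$ and $y_1,y_2:o_{j-1}\to o_j$;
- if $\pi=e_v$, also $\lambda:o_{k-2}\to v$ (when $k>1$) and $\rho:v\to o_{k+1}$ (when $k<9$).

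Each tag has eight *words*, indexed by $a,b\in\{1,2\}$.

- The *main word* $g_{ab}$ is $s_1\cdots s_9$ with $s_i$ replaced by $x_a$ and $s_j$ replaced by $y_b$.
- The *test word* $t_{ab}$ is $g_{ab}$ with $s_k$ replaced by $\pi$. If $\pi$ is trivial, we also replace $s_{k-1}$ by $\lambda$ and $s_{k+1}$ by $\rho$, where these exist.

These descriptions give every word a *natural* factorization into nine slots. Every word is a path from $u$ to $u$ of length 8 or 9, and those of length 9 visit $u$ only at their ends. Hence no word is a proper subpath of another.

Let $\mathcal P$ have as a basis all contiguous subpaths of words, including $e_u$ and $e_w$. The product of two basis paths is their concatenation if that is a basis path, and zero otherwise. This is a quotient of the path algebra, so it is associative, with identity $e_u+e_w$. A word multiplied on either side by an arrow is zero. Thus every subspace of the span of the words is a two-sided ideal.

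Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and let $K\ge1$ be a constant to be fixed in Lemma 3.2. Define a linear map $\Phi$ from the span of the words onto $\bigoplus_\gamma\mathbb R^{2\times2}$. It sends the words of tag $\gamma$ to summand $\gamma$ by

$$\sum_{a,b}\big(G_{ab}\,g_{ab}+T_{ab}\,t_{ab}\big)\ \longmapsto\ G+K(JT+TJ). \tag{3}$$

Set $\mathcal A=\mathcal P/\ker\Phi$, realized as a layer algebra by left multiplication on itself.

An element $S\in e_u\mathcal Ae_u$ has two kinds of linear coordinates. The first are the matrices $S^\gamma$ given by (3). The second are the coefficients $S[\omega]$ of the *short* paths $\omega$, meaning the basis paths from $u$ to $u$ that are not words. Short paths have length at most 7.

**A reduced network.** A *labelled matrix* over $\mathcal P$ has its rows and columns labelled by vertices, and an entry with labels $(v,v')$ lies in $e_v\mathcal Pe_{v'}$. Labelled matrices over $\mathcal A$ are defined in the same way.

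A *reduced network* is a tuple $V=(V_1,\dots,V_9)$ of labelled matrices, where $V_k$ has $\nu_{k-1}(v)$ rows and $\nu_k(v)$ columns with label $v$. Its product $S=V_1\cdots V_9$ is a single entry with labels $(u,u)$.

We first work over $\mathcal P$. For a basis path $\pi:v\to v'$, let $V_k[\pi]\in\mathbb R^{\nu_{k-1}(v)\times\nu_k(v')}$ be its matrix of coefficients in $V_k$. Then

$$S[\omega]=\sum_{\omega=\pi_1\cdots\pi_9}V_1[\pi_1]\cdots V_9[\pi_9], \tag{4}$$

where trivial factors are allowed.

Define a base point $\bar V$ as follows. Set $\bar V_k[s_k]=1$ for all $k$. For each tag, set $\bar V_i[x_1]=\bar V_j[y_1]=1$. Where $\lambda$ and $\rho$ exist, let $\bar V_{k-1}[\lambda]$ be the $\alpha$-th unit row and $\bar V_{k+1}[\rho]$ the $\beta$-th unit column. All other coefficients are zero.

For $\gamma=(k,\pi,\alpha,\beta)$, let $z_\gamma$ be entry $(\alpha,\beta)$ of $V_k[\pi]$, and let $z=(z_\gamma)_\gamma$. Thus $z=0$ at $\bar V$. Call a factor $V_k[\pi]$ in (4) *tagged* if $(k,\pi)$ occurs in a tag. Every tagged factor is $O(|z|)$, and every trivial factor is tagged.

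**Lemma 3.1.** *Fix a tag $\gamma$. Put $\xi_a=V_i[x_a]$, $\eta_b=V_j[y_b]$, $G_{ab}=S[g_{ab}]$ and $T_{ab}=S[t_{ab}]$. For $V$ near $\bar V$,*

$$G=\sigma\xi\eta^T+\xi'\eta^T+\xi\eta'^T+O(|z|^2),\qquad T=\tau\,\xi\eta^T+O(|z|^2).$$

*Here $\sigma=\prod_{l\ne i,j}V_l[s_l]$, the vectors $\xi',\eta'$ are $O(|z|)$, and $\tau=z_\gamma+O(|V-\bar V|\,|z|)$. None of the implied constants depends on $K$.*

**Proof.** The constant $K$ does not occur in $\mathcal P$. Terms of (4) with two tagged factors are $O(|z|^2)$, and we discard them. Any remaining term that is not natural has exactly one trivial factor. It agrees with the natural factorization outside an interval of slots, as follows.

(a) Suppose the word has length 9. Then exactly one factor has length two. The interval $[l,l']$ has this factor at one end and the trivial factor at the other. If the trivial factor comes first, the arrows in slots $l,\dots,l'-2$ move one layer to the right. Otherwise, the arrows in slots $l+2,\dots,l'$ move one layer to the left.

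(b) Suppose the word has length 8, and the trivial factor is in layer $k'\neq k$. The interval has ends $k$ and $k'$. If $k'<k$, the arrows in slots $k',\dots,k-1$ move right. If $k'>k$, the arrows in slots $k+1,\dots,k'$ move left.

We claim that the interval contains at most one of $i,j,k$. Otherwise it contains $h$ and $h+3$ for some $h\equiv k\pmod 3$.

- Under a move to the right, the arrow in slot $h+1$ lands in layer $h+2$. This arrow is not $\rho$, because in case (b) the interval ends at $k$. So it is $s_{h+1}$.
- Under a move to the left, the arrow in slot $h+2$ lands in layer $h+1$. This arrow is not $\lambda$, because in case (b) the interval starts at $k$. So it is $s_{h+2}$.

Since $h+1,h+2\in\{2,\dots,8\}$, either move gives a second tagged factor. This proves the claim.

For a main word, the natural term is $\sigma\xi_a\eta_b$. Each other remaining term leaves slot $j$ or slot $i$ outside its interval. In the first case it is $\eta_b$ times an $O(|z|)$ quantity independent of $b$. In the second it is $\xi_a$ times an $O(|z|)$ quantity independent of $a$. The patterns of factorization are the same for all $a,b$, so summing gives the formula for $G$.

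For a test word, the natural term is $\xi_a\eta_b\big(z_\gamma+O(|V-\bar V|\,|z|)\big)$ by the choice of $\bar V$, and the quantity in parentheses is independent of $a,b$.

In every other remaining term, the interval contains $k$. In case (b) this holds by definition. In case (a), $V_k[\pi]$ would otherwise be a second tagged factor. By the claim, the interval avoids $i$ and $j$, so the term is $\xi_a\eta_b$ times a quantity independent of $a,b$. That quantity has a trivial factor. It also has another factor that vanishes at $\bar V$, namely the path of length two in (a) or a moved arrow in (b). Hence it is $O(|V-\bar V|\,|z|)$. ∎

For $S\in e_u\mathcal Ae_u$, define

$$\psi(S)=\Big((\det S^\gamma)_\gamma,\ (S[\omega])_{\omega\text{ short}}\Big),\qquad \phi(S)=\sum_\gamma\det S^\gamma .$$

The product $\bar S$ of the base point has $\bar S^\gamma=\operatorname{diag}(1,0)$ for all $\gamma$ and $\bar S[\omega]=0$ for all short $\omega$. Thus $\psi(\bar S)=0$, and $\psi$ is a submersion near $\bar S$.

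**Lemma 3.2.** *For $K$ large enough, there is $C\ge1$ such that the product $S$ of every reduced network over $\mathcal A$ near $\bar V$ satisfies*

$$|\psi(S)|\le C\phi(S),\qquad |S[e_u]|\le C\phi(S)^2. \tag{5}$$

*Conversely, the products of any neighborhood of $\bar V$ cover a neighborhood of $\bar S$ in $\psi^{-1}(0)$.*

**Proof.** Lift the network to one over $\mathcal P$ near $\bar V$. By (3), Lemma 3.1 and $J^T=-J$,

$$S^\gamma=\begin{pmatrix}\xi&\hat\xi\end{pmatrix}\begin{pmatrix}\sigma&1\\1&0\end{pmatrix}\begin{pmatrix}\eta&\hat\eta\end{pmatrix}^T+O(K|z|^2),$$

where $\hat\xi=\xi'+K\tau J\xi$ and $\hat\eta=\eta'-K\tau J\eta$. We have $\det(\xi\ \ J\xi)=|\xi|^2$. So, as long as $K|z|\le1$,

$$\det S^\gamma=K^2\tau^2|\xi|^2|\eta|^2+O(K|z|^2),$$

with an implied constant independent of $K$.

Near $\bar V$, the sum of $\tau^2|\xi|^2|\eta|^2$ over all tags is at least $|z|^2/2$. Hence $\phi(S)\ge(K^2/2-C_0K)|z|^2$, with $C_0$ independent of $K$. Fix $K$ with $K^2/2-C_0K\ge1$, and then shrink the neighborhood so that $K|z|\le1$. This gives $\phi(S)\ge|z|^2$.

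With $K$ fixed, each $\det S^\gamma$ is $O(|z|^2)$. Every factorization of a short path into nine factors has at least two trivial ones, so $S[\omega]=O(|z|^2)$. Likewise $S[e_u]=O(|z|^9)$. This proves (5).

For the converse, vary only the vectors $\xi,\eta$ of each tag. Then $z=0$, all short coefficients vanish, and $S^\gamma=\xi\eta^T$. Every singular matrix $M$ near $\operatorname{diag}(1,0)$ arises in this way, with $\xi=(M_{11},M_{21})^T$ and $\eta=(1,M_{12}/M_{11})^T$. ∎

**The full network.** Let $H=9$. Since $1=e_u+e_w$, an element of $\mathcal A^{d\times d'}$ is a labelled matrix with $d$ rows and $d'$ columns of each label. Among both rows and columns, take the first $c-1$ with label $u$ and the first $c$ with label $w$ as a leading block. The remaining labels are $(u)$ at width $c$ and $(u,u,w)$ at width $c+1$. We can therefore define

$$\bar W_{10-k}=\operatorname{diag}(I,\bar V_k),\qquad \bar R=\mu(\bar W)=\operatorname{diag}(I,\bar S).$$

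For a matrix $M$ with invertible leading block, write $\operatorname{Sch}M=M_{22}-M_{21}M_{11}^{-1}M_{12}$. The map $\Psi=\psi\circ\operatorname{Sch}$ is a submersion near $\bar R$.

**Lemma 3.3.** *Let $U$ be a sufficiently small open neighborhood of $\bar W$. Then $S=\operatorname{Sch}R$ satisfies (5) for all $R\in\mu(U)$, and $\mu(U)$ contains a neighborhood of $\bar R$ in $\Psi^{-1}(0)$.*

**Proof.** Block elimination gives

$$M=\begin{pmatrix}I&0\\ M_{21}M_{11}^{-1}&I\end{pmatrix}\begin{pmatrix}M_{11}&0\\0&\operatorname{Sch}M\end{pmatrix}\begin{pmatrix}I&M_{11}^{-1}M_{12}\\0&I\end{pmatrix}. \tag{6}$$

Apply this to $M$ and $M'$, and suppose that $b=M_{11}^{-1}M_{12}$ and $b'=M'_{21}(M'_{11})^{-1}$ are small. In $MM'$, the two inner triangular factors multiply to $\begin{pmatrix}I+bb'&b\\ b'&I\end{pmatrix}$, whose Schur complement is $(I+b'b)^{-1}$. The two outer triangular factors do not affect the Schur complement. Hence

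$$\operatorname{Sch}(MM')=\operatorname{Sch}(M)\,(I+b'b)^{-1}\operatorname{Sch}(M').$$

For $W$ near $\bar W$, apply this formula eight times. Each middle factor is near $I$, and we absorb it into the following layer. Thus $\operatorname{Sch}\mu(W)$ is the product of a reduced network near $\bar V$, and Lemma 3.2 gives (5).

Now let $R\in\Psi^{-1}(0)$ be near $\bar R$. By Lemma 3.2, $\operatorname{Sch}R=V_1\cdots V_9$ with $V$ near $\bar V$. By (6), $R$ is the product of the layers $\operatorname{diag}(I,V_k)$, multiplied on each side by a matrix near $I$. Absorb these two matrices into the outer layers. ∎

**Proof of Theorem 2.1.** First let $H=9$. Choose a ball around $\bar R$ on which $\Psi$ is a submersion with bounded second derivatives. Take $U$ as in Lemma 3.3, with $\mu(U)$ inside this ball. Let $Z\subseteq\mu(U)$ be a small open neighborhood of $\bar R$ in the manifold $\Psi^{-1}(0)$.

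Write $h_\theta=\theta^T\Psi$, and let $\theta_0$ be the vector of zeros and ones with $\theta_0^T\psi=\phi$. For $\delta>0$, set

$$\Theta=\{\delta\theta:\ |\theta-\theta_0|<1/(2C)\}.$$

For small $\delta$, the Hessian of $h_\theta$ has norm at most 1 on the ball, for every $\theta\in\Theta$.

Given $R\in Z$ and $\theta\in\Theta$, take the target $R^\star=R-\nabla h_\theta(R)$. Since $h_\theta(R)=0$, Taylor's formula and (5) give, for every $R'\in\mu(U)$,

$$\begin{aligned}\tfrac12\|R'-R^\star\|^2-\tfrac12\|R-R^\star\|^2&=\langle\nabla h_\theta(R),R'-R\rangle+\tfrac12\|R'-R\|^2\\ &\ge h_\theta(R')\ \ge\ \tfrac\delta2\,\phi(\operatorname{Sch}R')\ \ge\ 0.\end{aligned} \tag{7}$$

So any $W\in U$ with $\mu(W)=R$ is a local minimum. It is bad, because $R\neq R^\star$ and $\mu$ is onto $E$.

The map $(R,\theta)\mapsto R-\nabla h_\theta(R)$ has invertible differential at $(\bar R,0)$, since the gradients of the components of $\Psi$ form a basis of the normal space of $Z$. For small $Z$ and $\delta$, the targets we have constructed therefore form a nonempty bounded open set.

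Now let $c=1$. The coefficient $R[e_u]$ is a nonzero linear functional on $E$, say $R[e_u]=\langle D,R\rangle$. It equals $(\operatorname{Sch}R)[e_u]$ and vanishes on $Z$. Replacing $R^\star$ by $R^\star+tD$ changes the left side of (7) by $-tR'[e_u]$. By (5), this change is at most $C|t|\,\phi(\operatorname{Sch}R')^2$ in absolute value.

Since $\phi(\operatorname{Sch}R')\to0$ as $R'\to R$, the point $W$ remains a local minimum for every $t$. As $t\to\infty$, the ratio $\|R-R^\star-tD\|^2/\|R^\star+tD\|^2$ tends to 1, uniformly over our targets. This proves the quantitative claim.

For $H>9$, insert identity layers of width $c+1$. Multiplying these into an adjacent layer is continuous, so local minima persist. ∎

### 3.2 Proof of Theorem 2.2

We use the following standard facts from semialgebraic geometry (Bochnak et al., 1998) and ring theory (Lam, 2001).

- **(F1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic subset of a semialgebraic smooth manifold either has nonempty interior or is nowhere dense and of measure zero.
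- **(F2)** A semialgebraic map onto a semialgebraic smooth manifold has a semialgebraic section, which is smooth on a dense open set.
- **(F3)** A finite-dimensional real algebra with identity has a nilpotent ideal, its radical, whose quotient is a product of matrix algebras over division rings. Idempotents lift from this quotient, and every lift of an invertible element is invertible.

Left and right inverses below are always taken over $\mathcal A$. By the Cayley–Hamilton theorem, a square matrix over $\mathcal A$ that is invertible as a real matrix is invertible over $\mathcal A$.

We first extract a geometric object from local minima that persist as the target moves. A *trap* is a pair $(U,Z)$, where $U$ is an open ball of weights and $Z\subseteq\mu(U)$ is a nonempty semialgebraic smooth submanifold of $E$ of positive codimension, such that

$$\operatorname{im}d\mu(W)\subseteq\mathcal T_{\mu(W)}Z\qquad\text{for all }W\in U\text{ with }\mu(W)\in Z. \tag{8}$$

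Here $\mathcal T_RZ$ is the tangent space. Replacing $Z$ by a nonempty open semialgebraic subset gives another trap.

**Lemma 3.4.** *Let $\mathcal B\subseteq E$ be semialgebraic, and suppose that no trap has $Z\subseteq\mathcal B$. Then for almost every $R^\star$, no local minimum $W$ has $\mu(W)\in\mathcal B\setminus\{R^\star\}$.*

**Proof.** Suppose otherwise. By (F1) and (F2), there is an open ball $\Omega$ of targets on which we can choose, smoothly and semialgebraically, such a local minimum $W(R^\star)$ and a positive radius within which it is a minimizer. After shrinking $\Omega$, there is a single open ball $U$ such that each $W(R^\star)$ lies in $U$ and minimizes its loss on $U$.

Shrink $\Omega$ again so that $f(R^\star)=\mu(W(R^\star))$ has constant rank and is a submersion onto a submanifold $Z=f(\Omega)$. Then $Z\subseteq\mathcal B\cap\mu(U)$.

Fix $R\in Z$. For each $R^\star\in f^{-1}(R)$, the point $R$ is a nearest point of $Z$ to $R^\star$. So $R^\star-R$ is a nonzero normal vector, and $Z$ has positive codimension. The fiber $f^{-1}(R)$ is a manifold whose dimension equals that codimension. Hence the vectors $R^\star-R$ span the normal space at $R$.

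Every $W\in U$ with $\mu(W)=R$ minimizes the loss on $U$ for all targets in this fiber. Therefore $\operatorname{im}d\mu(W)$ is orthogonal to the whole normal space. This is (8), so $(U,Z)$ is a trap, a contradiction. ∎

The next lemma replaces the least squares argument of Lu and Kawaguchi. It will show that, somewhere in a trap, the input of a layer can be recovered from the network's output by a matrix over $\mathcal A$.

**Lemma 3.5.** *Let $\mathcal E$ be a finite-dimensional real algebra with identity, $M$ a finite-dimensional left $\mathcal E$-module, and $\Omega$ a nonempty smooth manifold. Let $a:\Omega\to\mathcal E$ and $q:\Omega\to M$ be smooth, and put $r=aq$. Suppose that $\mathcal Eq(t)\subseteq\operatorname{im}dr(t)$ for all $t$. Then $q(t)\in\mathcal Er(t)$ for some $t$.*

**Proof.** Let $\mathcal N$ be the radical, and use bars for images modulo $\mathcal N$. We may replace $(a,q)$ by $(av^{-1},vq)$ for any smooth invertible $v(t)$. This changes none of $r$, $\mathcal Eq$ and $\dim\bar{\mathcal E}\bar a$.

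Choose $t_0$ maximizing $\dim\bar{\mathcal E}\bar a(t)$. A square matrix over a division ring is an idempotent times an invertible matrix. So by (F3), after a constant replacement, $\bar a(t_0)=\bar e$ for an idempotent $e\in\mathcal E$.

Near $t_0$, the element $v=ea+1-e$ is invertible and satisfies $ev=ea$. After restricting to this neighborhood and making the replacement with $v$, we have $ea=e$. Then $\bar{\mathcal E}\bar a\supseteq\bar{\mathcal E}\bar e$, and maximality forces equality. Hence $a(1-e)\in\mathcal N$. We obtain

$$er=eq,\qquad r=a\,er+a(1-e)q\ \in\ \mathcal E\,er+\mathcal Nq. \tag{9}$$

Pass to an open subset on which $t\mapsto er(t)$ has constant rank. Let $\Sigma$ be a nonempty level set there, say $er=r_0$. It is a submanifold with tangent spaces $\ker(e\,dr)$. Let $M_0$ be the submodule generated by $r(\Sigma)$.

For $t\in\Sigma$, the hypothesis gives $(1-e)q(t)=dr(t)\zeta$ for some tangent vector $\zeta$. Then $e\,dr(t)\zeta=0$, so $\zeta$ is tangent to $\Sigma$. It follows that $(1-e)q(t)\in M_0$. Also $eq(t)=r_0\in M_0$, so $q(t)\in M_0$.

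Now (9) gives $M_0\subseteq\mathcal Er_0+\mathcal NM_0$. As in Nakayama's lemma, iterating and using that $\mathcal N$ is nilpotent gives $M_0=\mathcal Er_0$. Hence $q(t)\in\mathcal Eer(t)\subseteq\mathcal Er(t)$ for $t\in\Sigma$. ∎

Call $R\in\mathcal F$ *regular* if $R=PQ$ with $P\in\mathcal A^{d_H\times d_p}$ left invertible and $Q\in\mathcal A^{d_p\times d_0}$ right invertible. We now follow the plan of Lu and Kawaguchi. We raise the ranks of the layers one at a time, and then lift perturbations of the product.

**Lemma 3.6.** *If the widths are an hourglass and $(U,Z)$ is a trap, then $Z$ contains a regular point.*

**Proof.** Let $k>p$. Suppose that every $R\in Z$ has a preimage in $U$ whose layers $W_H,\dots,W_{k+1}$ are left invertible. This holds trivially for $k=H$. We show that, for a dense set of $R\in Z$, the layer $W_k$ can be made left invertible as well. By (F1), we can then shrink $Z$ and continue with $k-1$.

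By (F2), every nonempty open subset of $Z$ contains a smaller one, $\Omega$, on which such preimages can be chosen smoothly. On $\Omega$, write

$$R=PW_kQ,\qquad P=W_H\cdots W_{k+1},\qquad Q=W_{k-1}\cdots W_1,$$

where empty products are identities. Fix a left inverse $P_0^-$ of $P$ at one point, and shrink $\Omega$ so that $P_0^-P$ is invertible throughout.

Put $r=P_0^-R$. Applying (8) to variations of $W_k$ gives

$$\mathcal A^{d_k\times d_{k-1}}Q=P_0^-P\,\mathcal A^{d_k\times d_{k-1}}Q\subseteq\operatorname{im}dr .$$

Since $d_{k-1}\le d_k$, we can pad with zeros and apply Lemma 3.5 with

$$\mathcal E=\mathcal A^{d_k\times d_k},\qquad a=\begin{pmatrix}P_0^-PW_k&0\end{pmatrix},\qquad q=\begin{pmatrix}Q\\0\end{pmatrix}.$$

At some $R\in\Omega$, we obtain $Q=BR$ for a matrix $B$ over $\mathcal A$.

Let $\iota=\binom I0\in\mathcal A^{d_k\times d_{k-1}}$. For small $t\ne0$, the top square block of $W_k+t\iota$ is invertible, so this matrix is left invertible. Using it in place of $W_k$ changes the product to $(I+tP\iota B)R$. Now multiply the output layer on the left by $(I+tP\iota B)^{-1}$. This restores the product $R$ and preserves left invertibility. For small $t$ the weights stay in $U$, which completes the step.

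We thus reach a trap in which every $R$ has a preimage with $W_H,\dots,W_{p+1}$ left invertible. Apply the transposed argument to such preimages. It changes only $W_1,\dots,W_p$ and makes them right invertible. The resulting product is regular. ∎

**Proof of Theorem 2.2.** Apply Lemmas 3.4 and 3.6, with $\mathcal B$ the set of points of $\mathcal F$ that are not regular. For almost every target, the product $R$ of any local minimum $W$ either equals $R^\star$ or is regular. In the first case $R$ is a global minimum of (2).

In the second case, write $R=PQ$ with $P^-P=I$ and $QQ^-=I$. Let $R'=P'Q'\in\mathcal F$ be near $R$. Then

$$M=P^-R'Q^-=(P^-P')(Q'Q^-)$$

is near $I$, so both square factors are invertible. It follows that $R'=P''Q''$, where $P''=R'Q^-M^{-1}$ is near $P$ and $Q''=P^-R'$ is near $Q$. Therefore

$$R'=\big(I+(P''-P)P^-\big)\,R\,\big(I+Q^-(Q''-Q)\big).$$

Absorbing the outer factors into $W_H$ and $W_1$ gives a preimage of $R'$ near $W$. So $R$ is a local minimum of (2). ∎

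### 3.3 Proof of Theorem 2.3

If $d_1\le\min(d_0,d_2)$, then Theorem 2.2 applies. Otherwise we show that no trap exists, which suffices by Lemma 3.4 with $\mathcal B=E$. The definition of a trap is preserved by transposition, so we may assume $d_1\ge d_2$.

The idea is to keep enlarging a subspace that is everywhere tangent to $Z$. We do so by a perturbation in the spirit of Laurent and von Brecht (2018).

Call a subspace of $E$ *invariant* if it is closed under left multiplication by $\mathcal A^{d_2\times d_2}$ and right multiplication by $\mathcal A^{d_0\times d_0}$. Suppose $(U,Z)$ is a trap. Let $B$ be the largest invariant subspace contained in every $\mathcal T_RZ$. Since $B\ne E$, there is a minimal invariant subspace $B'$ strictly containing $B$. We show that $B'\subseteq\mathcal T_RZ$ for every $R\in Z$, which is a contradiction.

Write $R=W_2W_1$ with $W\in U$. Put

$$\iota=\binom I0\in\mathcal A^{d_1\times d_2},\qquad a=W_2\iota,\qquad B_0=\{s\in B':as\in B\}.$$

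The subspace $B_0$ contains $B$ and is closed under right multiplication.

Suppose first that $B_0=B$. Then $a$ acts injectively, hence bijectively, on $B'/B$. So $B'=W_2\iota B'+B$, and this lies in $\mathcal T_RZ$ by (8).

Suppose now that $B_0\neq B$, and let $s\in B_0$. The constant vector field $as$ is tangent to $Z$, so its flow preserves $Z$ locally. Thus, for small $t$, the point

$$R+t\,as=W_2(W_1+t\iota s)$$

lies in $Z$ and has the same tangent space as $R$.

Apply (8) at these weights, varying $W_2$ in the direction $b\iota^T$ with $b\in\mathcal A^{d_2\times d_2}$. This gives $b\iota^TW_1+t\,bs\in\mathcal T_RZ$ for all small $t$, and hence $bs\in\mathcal T_RZ$. The elements $bs$ span an invariant subspace lying between $B_0$ and $B'$. By minimality, it is $B'$. ∎

### 3.4 Proof of Theorem 2.4

Part 1 follows from Theorems 2.2 and 2.3.

For part 2, it suffices to take $H=9$, since identity layers can be inserted. Up to a constant, the loss is a sum of $N$ losses with separate weights and independent Gaussian targets. By Theorem 2.1, each has a bad local minimum with the same probability $\delta>0$. By Hoeffding's inequality, at least $\delta N/2$ of them do, except with probability at most $e^{-\delta^2N/2}$.

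In each of these blocks, choose either a bad or a global minimum, and in the other blocks choose a global one. Every choice is a local minimum, and different choices have different products. Take $\kappa=\delta^2/2$. ∎

## 4 Conclusion

For almost every target, the principle that depth creates no new local minima extends from dense layers to every layer algebra, provided that the widths are an hourglass or that there are only two layers. It does not extend to all widths. One extra hidden channel can create bad local minima while leaving the model class unchanged.

These minima also affect training. A local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow (Absil and Kurdyka, 2006). So for each target in Theorem 2.1, gradient flow stays bounded away from the optimal loss from an open set of initial weights.

Our algebra is built for this purpose and is large, with dimension at most $2+408\cdot45$. We have not determined which algebras are safe at all widths. We also do not know the least depth at which such an example exists. Theorems 2.1 and 2.3 place it between three and nine.
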